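# Learned Fourier Feature Pairs Can Need exp(Θ(d^{1/4})) Samples When Exact Gaussian HSIC Needs O(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (NeurIPS 2024) obtain a linear-time independence test by learning Fourier feature pairs for the Hilbert-Schmidt Independence Criterion (HSIC). We study how much of the power of the exact Gaussian-kernel test such learning can retain. We construct distributions in dimension $d$ on which the exact permutation test succeeds with a sample size independent of $d$, while HSIC with Fourier features of the input has almost no power below $\exp(cd^{1/4})$ test samples. This holds for all frequencies and weights chosen independently of the test sample, even by an oracle. It allows any number of features under the gamma threshold of Ren et al., and up to $n^{2-\varepsilon}$ features under a permutation threshold. Nonlinear feature extractors are not covered.

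The exponent $1/4$ is sharp in the following sense. Suppose that some Gaussian kernels have second-moment signal-to-noise ratio at least $e^{-\lambda}$, with $\lambda$ above a fixed constant. Then some Fourier feature pair has covariance at least $\exp(-O(\lambda+d^{1/4}\lambda^{3/4}))$, and this order cannot be improved. For frequencies drawn at the kernels' own bandwidth, the sharp order of the exponent is $\lambda+\sqrt{d\lambda}$.

## 1 Introduction

HSIC [9] is a standard statistic for testing whether two random vectors $X$ and $Y$ are independent. Its cost is quadratic in the sample size $n$, and its power depends on the kernels. Random Fourier features [16, 23] address the first problem, and kernel learning [18] addresses the second.

Ren et al. [17] address both. They learn a transformation of the frequencies on half of the data and run a linear-time test on the other half. They prove consistency, argue that learning helps by enlarging the criterion, and report a better trade-off between power and time than quadratic-time kernel learning. The approach relies on the existence of a *significant Fourier feature pair*, that is, frequencies at which $e^{i\omega_x^TX}$ and $e^{i\omega_y^TY}$ have a sizeable covariance. Gaussian HSIC is an average of the squares of these covariances. One might therefore expect a significant pair to exist whenever the exact Gaussian test finds the dependence easily.

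Earlier analyses of testing with Fourier features concern random frequencies. For two-sample testing, a fixed number of them is inconsistent [5, 4], while a growing number can recover minimax rates [4, 14]. Lower bounds for preserving kernel distances also treat random frequencies [3]. None of these results limits a method that is free to choose its frequencies.

The closest constructions come from depth separation for neural networks. Eldan and Shamir [8] use radial functions to defeat sums of ridge functions. Domingo-Enrich [7] gives two distributions with exponentially close Fourier transforms that a three-layer network distinguishes. In those works the successful competitor is a deeper network. Here it is the Gaussian kernel, which the Fourier features are meant to approximate. This constraint limits the size of the gap, and we determine the limit. To our knowledge, neither the separation nor the limit was known.

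**Contributions.** 1) We give an explicit model on which exact Gaussian HSIC has a constant signal-to-noise ratio and every Fourier feature pair has covariance at most $\exp(-cd^{1/4})$. 2) We prove a matching converse for every distribution, at every level of this ratio. 3) We turn both into bounds on the sample size. The lower bound covers the test of [17] with any linear transformation, any training procedure and any number of features. 4) We show that, at constant ratio, choosing the frequencies lowers the worst-case sample size from $\exp(\Theta(d^{1/2}))$ to $\exp(\Theta(d^{1/4}))$ for the tests we cover.

**Outline.** Sec. 2 defines the tests. Sec. 3 presents the model. Sec. 4 shows that significant pairs exist and how to find them. Sec. 5 gives the matching bounds, Sec. 6 compares the tests, and Sec. 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries and Notations

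Let $(X,Y)\sim\mathbb P_{XY}$ take values in $\mathbb R^{d_x}\times\mathbb R^{d_y}$, let $d=d_x+d_y$, and let $(X',Y')$ be an independent copy. For positive definite kernels $k,l$ equal to $1$ on the diagonal, write $K=k\otimes l$ and $\sigma=\mathbb P_{XY}-\mathbb P_X\mathbb P_Y$. The criterion and its estimator from $n$ i.i.d. test samples are

$$\xi=\iint K\,d\sigma\,d\sigma,\qquad \mathrm{HSIC}_b=n^{-2}\,\mathrm{Tr}(\mathbf{KHLH}),\tag{1}$$

where $\mathbf K,\mathbf L$ are the Gram matrices and $\mathbf H=\mathbf I-\frac1n\mathbf 1\mathbf 1^T$. *Gaussian kernels* are $k(x,x')=e^{-\|A_x(x-x')\|^2}$ and $l(y,y')=e^{-\|A_y(y-y')\|^2}$, with arbitrary square matrices $A_x,A_y$.

**Definition 1** (Signal-to-noise ratio). *Set $\rho=\xi/v$, where*

$$v^2=\max\Big\{\mathbf E\big[k(X,X')^2\,l(Y,Y')^2\big],\ \ \mathbf E\big[k(X,X')^2\big]\,\mathbf E\big[l(Y,Y')^2\big]\Big\}.$$

**Definition 2** (Fourier feature map). *A Fourier feature map with $D$ features is*

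$$\Lambda(x)=\big(\sqrt{p_j}\cos\omega_j^Tx,\ \sqrt{p_j}\sin\omega_j^Tx\big)_{j\le D/2},$$

*with arbitrary frequencies $\omega_j$ and weights $p_j\ge0$. Given one such map for each variable, $\mathrm{HSIC}_\omega$ is the estimator in Eq. (1) for their inner-product kernels.*

The Gaussian, Laplace and Mahalanobis classes of [17] all have this form, since their learned transformations are linear.

Fix a level $\alpha\in(0,1/2)$. We consider two thresholds.

The **permutation test** uses a fixed number $B\ge1/\alpha-1$ of independent uniform permutations of the $y$'s. It rejects if $1+\#\{\text{permuted statistics}\ge\text{observed statistic}\}\le\alpha(B+1)$.

The **gamma test** of [17] rejects if $n\mathrm{HSIC}_\omega$ is at least the $(1-\alpha)$-quantile of the gamma law with mean and variance

$$\mathcal E_0=\frac{n^2}{(n-1)^2}\mathrm{Tr}\widehat\Sigma_X\,\mathrm{Tr}\widehat\Sigma_Y,\qquad \mathcal V_0=\frac{2n(n-4)(n-5)}{(n-1)(n-2)(n-3)}\|\widehat\Sigma_X\|_F^2\|\widehat\Sigma_Y\|_F^2 .\tag{2}$$

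Here $\widehat\Sigma_X,\widehat\Sigma_Y$ are the empirical feature covariances with divisor $n$. The test does not reject unless both moments are defined and positive.

The **advantage** of a test with given features is its rejection probability under $\mathbb P_{XY}$ minus its rejection probability under $\mathbb P_X\mathbb P_Y$. A bound that holds for all fixed features also holds for features learned on a separate sample of any size, by conditioning.

The following bound explains the role of $\rho$. It is a version, for the biased statistic, of the second-moment analysis of Kim et al. [11].

**Proposition 1** (Power). *The permutation test based on $\mathrm{HSIC}_b$ has Type I error at most $\alpha$. If $\rho>0$, its Type II error is at most $C(B+1)/(n\rho^2)$, where $C$ is universal.*

Our results are stated in terms of

$$L_1=\lambda+d^{1/4}\lambda^{3/4},\qquad L_2=\lambda+\sqrt{d\lambda}.$$

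## 3 A Dependence Hidden in the Frequency Domain

For $\omega=(\omega_x,\omega_y)$, define

$$\Delta(\omega)=\mathbf E e^{i(\omega_x^TX+\omega_y^TY)}-\mathbf Ee^{i\omega_x^TX}\,\mathbf Ee^{i\omega_y^TY},\qquad \Delta_*=\sup_\omega|\Delta(\omega)|\le1 .$$

For continuous translation-invariant kernels with spectral probability measures $\mu_k,\mu_l$, we have [21]

$$\xi=\int|\Delta(\omega)|^2\,d(\mu_k\otimes\mu_l)(\omega).\tag{3}$$

So no choice of spectral measures raises the criterion above $\Delta_*^2$. In the Sinusoid example of [17], one frequency pair is significant and the task is to reach it. In the next example, no pair is significant.

**Example (Radial model).** Let $m\ge1$ be an integer, and let $F_m$ be the Fejér density on $[-\pi,\pi]$, whose characteristic function at an integer $j$ is $(1-|j|/m)_+$. Draw a uniform sign $Y_0$, and then draw an angle $\Theta$ as follows.

- If $Y_0=1$, take $\Theta=0$ with probability $1/2$ and $\Theta\sim F_m$ otherwise.
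- If $Y_0=-1$, take $\Theta\sim F_{2m}$.

With an independent $G\sim\mathcal N(0,I_{d_x})$, set

$$V=2-\cos\Theta\in[1,3],\qquad X=\sqrt V\,G .$$

Finally, let $Y=Y_0$ with probability $\beta\in[0,1]$, and let $Y$ be an independent uniform sign otherwise. The marginals do not depend on $\beta$, and $\beta=0$ gives their product.

**Proposition 2** (Properties of the model). *In the radial model, $\Delta_*\le(2/3)^m$. Suppose further that $J\ge1$ is an integer, $d_x\ge21^4J$, and $m=J\lfloor(d_x/J)^{1/4}/21\rfloor$. Take*

$$k(x,x')=e^{-\gamma\|x-x'\|^2},\quad \gamma=\tfrac14\sqrt{J/d_x},\qquad l(y,y')=2^{-(y-y')^2/4}.$$

*Then $\rho\ge\beta^2e^{-6J}$ and $\xi\le e^{-\sqrt{Jd_x}/4}$.*

The two conditional laws of $V$ share their first $m$ moments, but only one has an atom at $V=1$. A Fourier coefficient measures the mean of $e^{-sV}$, where $s=\|\omega_x\|^2/2$. Small values of $s$ cannot resolve the atom. Large values damp the signal by $e^{-s}$, while the variance of the feature stays of order one. The exact kernel is also heavily damped, but its noise is damped by a comparable factor.

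Moment matching is a classical lower-bound device [12], and the combination $2F_{2m}-F_m$ behind the model is the de la Vallée Poussin kernel.

## 4 Finding Significant Fourier Feature Pairs

### 4.1 A Useful Gaussian Kernel Cannot Be Too Small

Squared distances between independent copies of a vector in $\mathbb R^d$ fluctuate by a relative amount of at least $d^{-1/2}$. This is a form of Welch's bound [22]. We show that it survives Gaussian reweighting. The resulting statement resembles the concavity of entropy power [6].

**Lemma 1** (Concavity). *For any probability measure $M$ on $\mathbb R^d$, let $W(s)=\iint e^{-s\|z-z'\|^2}dM(z)\,dM(z')$. Then $W^{-1/d}$ is concave on $[0,\infty)$. In particular, if $W(2)=e^{-2a}$, then $W(1)\le e^{-a}\cosh(a/d)^{-d}$.*

It follows that a Gaussian kernel with constant $\rho$ has root mean square at least $e^{-O(\sqrt d)}$.

### 4.2 Widening the Bandwidth

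Let $\xi(s)$ be the criterion for the kernels $k^s,l^s$, which are wider when $s<1$. We write $K$ as the $N$-th power of $K^{1/N}$. We then replace this power by a polynomial of degree about $\sqrt N$, using the approximation of Newman and Rivlin [15] (see also [20, 1]). This takes a second square root in the exponent.

**Theorem 1** (Existence of significant pairs). *Let $\lambda\ge4$ and let $\mathbb P_{XY}$ be arbitrary. Suppose that Gaussian kernels $k,l$ have $\rho\ge e^{-\lambda}$. Put*

$$N=\big\lceil2\lambda+2\sqrt{d\lambda}\big\rceil,\qquad q=\min\big\{N,\lceil\sqrt{8N\lambda}\rceil\big\}.$$

*Then $\xi\ge e^{-3L_2}$, and for a universal constant $C$,*

$$\Delta_*^2\ \ge\ \max_{1\le j\le q}\xi(j/N)\ \ge\ \tfrac1{32}e^{-2\lambda}9^{-q}\ \ge\ e^{-CL_1}.$$

### 4.3 The Overall Procedure

Theorem 1 also says where to sample the frequencies.

---

**Algorithm 1** Testing with one selected Fourier feature pair

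**Input:** $2n$ samples, Gaussian kernels $k,l$, parameters $\lambda,\varepsilon$.

1. Split the data in half. Set $\eta=e^{-2\lambda}9^{-q}/(32q)$ and $R=\lceil(2/\eta)\log(3/\varepsilon)\rceil$.
2. Draw $R$ independent candidates. For each, choose $j$ uniformly in $\{1,\dots,q\}$ and draw $\omega$ from the spectral measure of $K^{j/N}$.
3. Keep the candidate with the largest plug-in estimate $|\widehat\Delta(\omega)|$ on the first half.
4. Run the permutation test on the second half with this pair ($D=2$, unit weights).

---

## 5 Theoretical Results

We first show that both bounds of Theorem 1 have the right order in the exponent.

**Theorem 2** (Sharpness). *There is a universal $c>0$ such that, for all $d\ge2$ and $\lambda\ge12$, some distribution on $\mathbb R^{d-1}\times\mathbb R$ and some Gaussian kernels satisfy*

$$\rho\ge e^{-\lambda},\qquad \Delta_*\le e^{-cL_1},\qquad \xi\le e^{-cL_2}.$$

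A small criterion does not by itself imply low power, as the exact kernel shows. We therefore analyze the distribution of the statistic. Fix $\varepsilon\in(0,1)$. Call a test based on $\mathrm{HSIC}_\omega$ **covered** if it is the gamma test with any $D$, or the permutation test with $D\le n^{2-\varepsilon}$.

**Proposition 3** (No advantage). *There is $n_0=n_0(\alpha,B,\varepsilon)$ such that the following hold in the radial model, for all $d_x,m,\beta$.*

*(a) If $n_0\le n\le e^{m/8}$, every covered test has advantage at most $\varepsilon$.*

*(b) Let the frequencies for $X$ be i.i.d. $\mathcal N(0,2\gamma I)$ with weights $2/D$, where $\gamma\le1/4$. If $n_0\le n\le e^{\gamma d_x/12}$, every covered test has expected advantage at most $\varepsilon$.*

Our main result combines these statements.

**Theorem 3** (Worst-case sample size). *There are positive constants $c,C,\lambda_0$, depending only on $\alpha,B,\varepsilon$, such that the following hold for all $d\ge2$ and $\lambda\ge\lambda_0$.*

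*(a) For every distribution and all Gaussian kernels with $\rho\ge e^{-\lambda}$, each of these level-$\alpha$ tests has power at least $1-\varepsilon$:*

- *the exact permutation test, when $n\ge Ce^{2\lambda}$;*
- *Algorithm 1, when $n\ge e^{CL_1}$;*
- *the permutation test with a suitable number $D\le n$ of random Fourier features of $k$ and $l$, when $n\ge e^{CL_2}$.*

*(b) There are a distribution on $\mathbb R^{d-1}\times\mathbb R$ and Gaussian kernels with $\rho\ge e^{-\lambda}$ for which:*

- *every covered test, with any frequencies and weights, has advantage at most $\varepsilon$ for all $n\le e^{cL_1}$;*
- *every covered test with random Fourier features of $k$ and $l$ has expected advantage at most $\varepsilon$ for all $n\le e^{cL_2}$.*

## 6 Performance Comparison

Table 1 specializes Theorem 3 to $\lambda=\lambda_0$.

Table 1: Worst-case sample size at constant signal-to-noise ratio. The lower bounds are for covered tests.

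| Test | Sample size |
|---|---|
| Exact Gaussian HSIC, permutation threshold | $O(1)$ |
| Best choice of Fourier feature pairs | $\exp(\Theta(d^{1/4}))$ |
| Random Fourier features at the kernels' bandwidth | $\exp(\Theta(d^{1/2}))$ |

**Consequences for learned Fourier features.** On the hard distributions, the quadratic-time test finishes in $O(d)$ operations, while the linear-time test needs superpolynomially many samples. A better objective, optimizer or frequency sampler cannot change this. The sufficient number of features in [17, Theorem 3] scales as $\xi^{-2}$, and learning is credited there with raising $\xi$. Theorems 1 and 2 measure this benefit in the worst case. Learning can raise the criterion from $e^{-\Theta(L_2)}$ to $e^{-\Theta(L_1)}$ and no further. Rescaling the given kernels by one common factor already achieves this order.

**Spatial features.** The obstruction does not extend to the kernel features used by NFSIC [10]. Let $M=(\mathbb P_{XY}+\mathbb P_X\mathbb P_Y)/2$ and $u(z)=\mathrm{Cov}(k(x,X),l(y,Y))$ for $z=(x,y)$. Then $\xi=\int u\,d\sigma\le2\int|u|\,dM$, while $\int\|K(z,\cdot)\|_{L^2(M)}dM\le v$ by Eq. (4) below. Hence some location satisfies $|u(z)|\ge\frac\rho2\|K(z,\cdot)\|_{L^2(M)}$, in every dimension.

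## 7 Conclusion

A constant signal-to-noise ratio for Gaussian HSIC guarantees a Fourier feature pair with covariance $\exp(-O(d^{1/4}))$, and it guarantees no more. The same exponent governs the worst-case sample size of covered tests. Avoiding this loss requires changing the features, the statistic or the calibration regime. We do not know the corresponding sharp exponent when the exact kernel is the Laplace kernel.

# Appendix

Appendix A collects standard tools. Appendices B–H prove the results in the order stated, and Appendix I lists limitations. Constants $c,C$ may change from line to line. They never depend on the dimension, the distribution, the features or $n$.

## A Some Auxiliary Facts

**Second moments.** The kernel $K^2$ is positive definite. By Cauchy–Schwarz in its RKHS, $\iint K^2\,d\mathbb P_{XY}\,d(\mathbb P_X\mathbb P_Y)\le v^2$. Hence, with $M=(\mathbb P_{XY}+\mathbb P_X\mathbb P_Y)/2$,

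$$|\sigma|\le2M,\qquad\iint K^2\,dM\,dM\le v^2.\tag{4}$$

**Rosenthal's inequality [19].** Independent centered real variables $\eta_j$ satisfy

$$\mathbf E\Big|\sum_j\eta_j\Big|^3\le C\Big[\Big(\sum_j\mathbf E\eta_j^2\Big)^{3/2}+\sum_j\mathbf E|\eta_j|^3\Big].$$

**The Carbery–Wright inequality [2].** If $P$ is a polynomial of degree at most two in jointly Gaussian variables and $\mathbf EP^2\ge1$, then $\mathbb P(|P|\le t)\le C\sqrt t$ for all $t>0$.

## B Proof of Proposition 1

*Proof.* The level follows from exchangeability.

Write $\mathbf K=\mathbf I+\mathbf K^\circ$ and $\mathbf L=\mathbf I+\mathbf L^\circ$. The terms of $\mathrm{Tr}(\mathbf{KHLH})$ that involve either identity matrix do not change when the $y$'s are permuted. So the test is equivalently based on

$$U^\pi=n^{-4}\sum_{i,j,s,t}k^\circ_{ij}\big(l^\circ_{\pi(i)\pi(j)}+l^\circ_{\pi(s)\pi(t)}-2l^\circ_{\pi(i)\pi(s)}\big).$$

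A product of an entry of $\mathbf K^\circ$ and an entry of $\mathbf L^\circ$ either vanishes or involves two index pairs sharing two, one or no indices. By Appendix A, its $L^2$ norm is at most $v$ in each case. Thus every summand has $L^2$ norm at most $4v$ given $\pi$, and $\xi\le4v$.

Expand $\mathbf E(U^{\mathrm{id}}-\xi)^2$ as an average over two quadruples. A term vanishes if its eight indices are distinct, which fails for a fraction at most $28/n$ of the terms. For uniform $\pi$, a term of $\mathbf E(U^\pi)^2$ vanishes if the eight indices and their eight images are all distinct. Indeed, the eight pairs $(x_i,y_{\pi(i)})$ are then i.i.d. from $\mathbb P_X\mathbb P_Y$. This condition fails with probability at most $92/n$.

Both second moments are therefore at most $Cv^2/n$. By Chebyshev's inequality, $U^{\mathrm{id}}>\xi/2$ and all $B$ permuted values are below $\xi/2$, except with probability $C(B+1)/(n\rho^2)$. On this event the test rejects. $\square$

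## C Proof of Proposition 2

*Proof.* For integers $j$, the definition of the model gives

$$w_j:=\mathbf E[Y\cos j\Theta]=\frac\beta2\Big[\frac12+\frac12\Big(1-\frac{|j|}m\Big)_+-\Big(1-\frac{|j|}{2m}\Big)_+\Big].$$

Thus $w_j\ge0$ for all $j$, $w_j=0$ for $|j|\le m$, and $w_j=\beta/4$ for $|j|\ge2m$.

**Step 1: Fourier coefficients.** Put $\chi(\omega)=\mathbf E[Ye^{i\omega^TX}]=\mathbf E[Ye^{-sV}]$, where $s=\|\omega\|^2/2$. We have $\mathbf E[YV^p\cos^j\Theta]=0$ whenever $p+j\le m$. Expanding $e^{-sV}=e^{-2s}e^{s\cos\Theta}$ gives, for $p=0,1,2$,

$$\big|\mathbf E[YV^pe^{-sV}]\big|\le3^pe^{-2s}\sum_{j>m-p}\frac{s^j}{j!}\le3^p(2/3)^{m-p}e^{-s/2}.$$

Since $\Delta(\omega_x,\omega_y)=i\sin(\omega_y)\chi(\omega_x)$, the case $p=0$ gives $\Delta_*\le(2/3)^m$. With the chain rule, the three cases also give

$$\sup_\omega\max\big\{|\chi(\omega)|,\ \|\nabla\chi(\omega)\|,\ \|\nabla^2\chi(\omega)\|_{\rm op}\big\}\le C(2/3)^m.\tag{5}$$

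**Step 2: kernel moments.** We have $\mathbf E[k(X,X')\mid V,V']=(1+2\gamma(V+V'))^{-d_x/2}$, and the same formula holds for $k^2$ with $2\gamma$ in place of $\gamma$. On signs, $l(y,y')=\frac34+\frac14yy'$, so $\xi=\frac14\mathbf E[YY'k(X,X')]$. Using $V\ge1$, $4\gamma\le1$ and $\log(1+t)\ge t/2$ on $[0,1]$, we get

$$\xi\le(1+4\gamma)^{-d_x/2}\le e^{-\gamma d_x}=e^{-\sqrt{Jd_x}/4},\qquad v\le(1+8\gamma)^{-d_x/4}.$$

In the RKHS of $k$, $4\xi$ is the squared norm of $\mathbf E[Yk(X,\cdot)]$. The element $\mathbf Ek(G,\cdot)$ has squared norm $(1+4\gamma)^{-d_x/2}$. The inner product of these two elements is $(1+4\gamma)^{-d_x/2}I$, where

$$I=\mathbf E[Y\psi(\Theta)],\qquad\psi(\theta)=\big(1+\gamma'(1-\cos\theta)\big)^{-d_x/2},\qquad\gamma'=\frac{2\gamma}{1+4\gamma}\in[\gamma,\tfrac14].$$

Cauchy–Schwarz gives $4\xi\ge(1+4\gamma)^{-d_x/2}I^2$. Therefore

$$\rho\ge\frac{I^2}4\Big(1+\frac{16\gamma^2}{1+8\gamma}\Big)^{-d_x/4}\ge\frac{I^2}4e^{-J/4}.\tag{6}$$

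**Step 3: bound on $I$.** The function $\psi^{1/J}$ is a power series in $\cos\theta$ with nonnegative coefficients summing to one. So it is the characteristic function of a symmetric integer-valued variable $S_1$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$,

$$\max_j\mathbb P(S_1=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}\psi^{1/J}d\theta\le\frac1{2\pi}\int_{\mathbb R}\exp\Big(-\frac{\gamma d_x\theta^2}{2\pi^2J}\Big)d\theta=\sqrt{2\pi}\,(J/d_x)^{1/4}.$$

With $h=m/J$, this gives $\mathbb P(|S_1|<2h)\le4\sqrt{2\pi}/21<1/2$. Hence $\mathbb P(S_1\ge2h)\ge1/4$.

The sum $S$ of $J$ independent copies of $S_1$ has characteristic function $\psi$, and $\mathbb P(|S|\ge2m)\ge2\cdot4^{-J}$. So

$$I=\sum_j\mathbb P(S=j)\,w_j\ge\tfrac\beta2\,4^{-J}.$$

Eq. (6) now yields $\rho\ge\beta^216^{-J-1}e^{-J/4}\ge\beta^2e^{-6J}$. $\square$

## D Proof of Lemma 1

*Proof.* Let $U,U'$ be i.i.d. in $\mathbb R^d$ with finite fourth moments and covariance $\Sigma$. After centering, the three terms of $\|U-U'\|^2=\|U\|^2+\|U'\|^2-2\langle U,U'\rangle$ are uncorrelated. Thus $\mathrm{Var}\|U-U'\|^2\ge4\|\Sigma\|_F^2\ge(2\mathrm{Tr}\Sigma)^2/d$, which means

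$$\mathbf E\|U-U'\|^4\ge(1+1/d)\big(\mathbf E\|U-U'\|^2\big)^2.\tag{7}$$

For $s>0$,

$$e^{-s\|z-z'\|^2}=(4s/\pi)^{d/2}\int_{\mathbb R^d} e^{-2s\|z-t\|^2}e^{-2s\|z'-t\|^2}dt .$$

So the probability measure $W(s)^{-1}e^{-s\|z-z'\|^2}dM\,dM$ is a mixture, over $t$, of laws of i.i.d. pairs with finite moments. Apply Eq. (7) to each component and then Jensen's inequality. This gives $WW''\ge(1+1/d)(W')^2$, which is equivalent to $(W^{-1/d})''\le0$. Concavity extends to $s=0$ by continuity.

Since $W(0)=1$, we obtain $W(1)^{-1/d}\ge\frac12(1+e^{2a/d})=e^{a/d}\cosh(a/d)$. $\square$

## E Proof of Theorem 1

*Proof.* **Step 1: size of the kernel.** Apply Lemma 1 to the image of $M$ under $(x,y)\mapsto(A_xx,A_yy)$. Then $W(s)=\iint K^s\,dM\,dM$. Write $W(2)=e^{-2a}$. By Eq. (4),

$$e^{-\lambda-a}\le\xi\le4W(1)\le4e^{-a}\cosh(a/d)^{-d}.\tag{8}$$

Hence $\cosh(a/d)\le e^{2\lambda/d}$. For $t\ge0$ we have $\mathrm{arccosh}(e^t)=t+\log(1+\sqrt{1-e^{-2t}})\le t+\sqrt{2t}$. Therefore $a\le2\lambda+2\sqrt{d\lambda}\le N$, and $\xi\ge e^{-3L_2}$.

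**Step 2: a low-degree polynomial.** Let $S$ be a sum of $N$ independent uniform signs, and let $T_j$ be the Chebyshev polynomials. The identity $\cos^N\theta=\mathbf E\cos S\theta$ gives $t^N=\mathbf ET_{|S|}(t)$ for all real $t$. Define

$$P(t)=\mathbf E\big[T_{|S|}(t)\mathbf 1\{|S|\le q\}\big]=\sum_{j=0}^qc_jt^j.$$

The recursion $T_{j+1}=2tT_j-T_{j-1}$ shows that $\sum_j|c_j|\le3^q$.

For $t\in[0,1]$, Hoeffding's inequality gives $|t^N-P(t)|\le\mathbb P(|S|>q)\le2e^{-4\lambda}$. For $t>1$, all $T_j(t)$ are positive, so $0\le t^N-P(t)\le t^N\le t^{2N}$. Thus

$$|t^N-P(t)|\le2e^{-4\lambda}+t^{2N}\qquad\text{for all }t\ge0.$$

**Step 3: integration.** Put $K_0=16e^{\lambda-a}$ and substitute $t=(K/K_0)^{1/N}$. By Eqs. (4) and (8), and since $\lambda\ge4$,

$$\Big|\xi-K_0\iint P(t)\,d\sigma\,d\sigma\Big|\le8K_0e^{-4\lambda}+\frac{4e^{-2a}}{K_0}=\Big(128e^{-2\lambda}+\frac14\Big)e^{-\lambda-a}\le\frac\xi2.$$

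The constant term of $P$ integrates to zero, and $K_0^{-1/N}\le e^{a/N}\le e$. Therefore

$$\frac\xi2\le K_0\sum_{j=1}^qc_jK_0^{-j/N}\xi(j/N)\le K_0\,9^q\max_{1\le j\le q}\xi(j/N).$$

Since $\xi/(2K_0)\ge e^{-2\lambda}/32$, the middle inequality of the theorem follows. The first inequality follows from Eq. (3). The last follows from $q\le1+\sqrt{8\lambda(1+2\lambda+2\sqrt{d\lambda})}\le CL_1$. $\square$

## F Proof of Theorem 2

*Proof.* Put $d_x=d-1$, $J=\lfloor\lambda/12\rfloor\ge\lambda/24$ and $\beta=e^{-\lambda/4}$.

**Case 1: $d_x\ge21^4J$.** Use Proposition 2. Then $\rho\ge\beta^2e^{-6J}\ge e^{-\lambda}$. Moreover,

$$m\ge\max\{J,\ d_x^{1/4}J^{3/4}/42\}\ge cL_1,\qquad\gamma d_x=\tfrac14\sqrt{Jd_x}\ge cL_2.\tag{9}$$

This gives the bounds on $\Delta_*$ and $\xi$.

**Case 2: $d_x<21^4J$.** Here $L_1,L_2\le C\lambda$. Take $Y_0,Y$ as in the radial model, but set $X=(Y_0,0,\dots,0)$. Use Gaussian kernels equal to $1/2$ at distinct support points. Then $\Delta_*=\beta$, $\xi=\beta^2/16$ and $v\le1$. These values satisfy all three claims. $\square$

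## G Proof of Proposition 3

*Proof.* We combine Lindeberg's replacement method with the Carbery–Wright inequality, as in [13]. The estimates must be uniform over all frequencies, including arbitrarily small ones.

Let $f=\Lambda(X)-\mathbf E\Lambda(X)$, and define

$$\Sigma=\mathbf Eff^T,\quad\tau=\mathrm{Tr}\Sigma,\quad\nu=\|\Sigma\|_F,\quad\mu=\mathbf E[Yf],\quad\Gamma=\mathbf E[Yff^T].$$

Then $\nu\le\tau\le\sqrt D\,\nu$. If $\tau=0$, or if the features of $Y$ agree at $\pm1$, neither test rejects. We exclude these cases.

**Step 1: moments of the features.** Write $t(\omega)=\min\{1,\|\omega\|\}$ and $\phi(\omega)=\mathbf Ee^{i\omega^TX}$. We have $|\chi(\omega)|\le\phi(\omega)\le e^{-\|\omega\|^2/2}$, so

$$\tau=\sum_jp_j\big(1-\phi(\omega_j)^2\big)\ge\frac12\sum_jp_j\,t(\omega_j)^2.\tag{10}$$

Also $|e^{i\omega^TX}-1|\le\min\{2,\sqrt3|\omega^TG|\}$. Hence $e^{i\omega^TX}-\phi(\omega)$ has $L^p$ norm at most $C_pt(\omega)$. Minkowski's inequality and Eq. (10) give

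$$\mathbf E\|f\|^{2p}\le C_p\tau^p\qquad(p\ge1).\tag{11}$$

We next show that, for some $\delta\le Cn^{-3}$,

$$\|\mu\|\le\delta\sqrt\tau,\qquad\|\Gamma\|_F\le\delta\tau,\qquad|\mathrm{Tr}\,\Gamma|\le\delta\tau.\tag{12}$$

We have $\|\mu\|^2=\sum_jp_j\chi(\omega_j)^2$. Each entry of the $(j,j')$ block of $\Gamma$ has absolute value at most $\sqrt{p_jp_{j'}}\max_\pm|\chi_2(\omega_j,\pm\omega_{j'})|$, where

$$\chi_2(\omega,\omega')=\chi(\omega+\omega')-\phi(\omega)\chi(\omega')-\phi(\omega')\chi(\omega).$$

In case (a), Eq. (5) and $\chi(0)=0$ give $|\chi(\omega)|\le C(2/3)^mt(\omega)$ and

$$|\chi(\omega+\omega')-\chi(\omega)-\chi(\omega')|\le C(2/3)^m\min\{1,\|\omega\|,\|\omega'\|,\|\omega\|\|\omega'\|\}.$$

This minimum equals $t(\omega)t(\omega')$, and $1-\phi(\omega)\le2t(\omega)$. So $|\chi_2(\omega,\omega')|\le C(2/3)^mt(\omega)t(\omega')$. By Eq. (10), Eq. (12) holds with $\delta=C(2/3)^m\le Cn^{-3}$.

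In case (b), each nonzero argument of $\chi$ above is a centered isotropic Gaussian vector with coordinate variance at least $2\gamma$. At such an argument, $\mathbf E\chi^2\le\mathbf E\phi^2\le(1+4\gamma)^{-d_x/2}\le e^{-\gamma d_x}\le n^{-12}$. The weights sum to one, so each of $\|\mu\|^2$, $\|\Gamma\|_F^2$, $(\mathrm{Tr}\,\Gamma)^2$ and $1-\tau$ has mean at most $Cn^{-12}$. By Markov's inequality, Eq. (12) holds with $\delta=2n^{-3}$, except with probability $Cn^{-6}$ over the frequencies.

It now suffices to show that the advantage tends to zero along any sequence of models and covered tests with $n\to\infty$ that satisfies Eq. (12). We may pass to subsequences. Every estimate below also applies to the product law, where $\mu$ and $\Gamma$ vanish.

**Step 2: reduction to a multilinear form.** Let $\bar y$ be the mean label. Then $\bar y=O_P(n^{-1/2})$, and we may restrict to the event $|\bar y|\le1/2$. Put $u_i=(y_i-\bar y)/\sqrt{n(1-\bar y^2)}$. Then

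$$\sum_iu_i=0,\qquad\sum_iu_i^2=1,\qquad nu_i^2=\frac{1-y_i\bar y}{1+y_i\bar y}\le3,\qquad|nu_i^2-1|\le4|\bar y|.$$

The matrix $\widehat\Sigma_Y$ has rank one. Call its trace $\kappa$, which does not change under permutations. With labels permuted by $\pi$, the statistic is $n\mathrm{HSIC}_\omega=\kappa\|\sum_iu_{\pi(i)}f_i\|^2$.

Given the labels, the $f_i$ are independent, with means $y_i\mu$ and second-moment matrices $\Sigma+y_i\Gamma$. Each conditional law is at most twice the marginal law.

Consider $\sum_i(u_{\pi(i)}^2-1/n)\|f_i\|^2$. Its coefficients sum to zero. By Eqs. (11) and (12), its conditional mean has absolute value at most $2\delta\tau$, and its conditional variance is at most $C\bar y^2\tau^2/n$. With $\bar\tau=\frac1n\sum_i\|f_i\|^2$, it follows that

$$\frac{n\mathrm{HSIC}_\omega}\kappa=\bar\tau+\nu Q^\pi+O_P(\tau/n),\qquad Q^\pi=\frac1\nu\sum_{i\ne j}u_{\pi(i)}u_{\pi(j)}\langle f_i,f_j\rangle.\tag{13}$$

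**Step 3: Gaussian replacement.** In this step and the next, assume $\tau/\nu\le n^{1-2\vartheta}$ for a fixed $\vartheta\in(0,1/4]$. Let $\pi_0=\mathrm{id}$, let $\pi_1,\dots,\pi_B$ be independent and uniform, and put $Q=(Q^{\pi_b})_{b=0}^B$. Define $\widetilde Q$ in the same way with i.i.d. $g_i\sim\mathcal N(0,\Sigma)$ in place of $f_i$. We claim that $\mathbf E\Psi(Q)-\mathbf E\Psi(\widetilde Q)\to0$ for each bounded $\Psi$ with three bounded derivatives.

Condition on the labels and permutations, and replace $f_i$ by $g_i$ one index at a time. Every vector $w$ that occurs satisfies $\|\mathbf Ew\|\le\delta\sqrt\tau$, $\mathbf Eww^T\preceq2\Sigma$ and Eq. (11). In particular, for fixed $p\geq 0$ and $\vartheta>0$,

$$\mathbf E\big[\|w\|^{p}\,\mathbf 1\{\|w\|^2>n^\vartheta\tau\}\big]=O(n^{-10})\,\tau^{p/2}.\tag{14}$$

At index $i$, coordinate $b$ depends on $w\in\{f_i,g_i\}$ only through the additive term

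$$R_b=\frac{2u_{\pi_b(i)}}\nu\langle S_b,w\rangle,\qquad S_b=\sum_{j\ne i}u_{\pi_b(j)}w_j ,$$

where the $w_j$ are the other current vectors. We have $\|\mathbf ES_b\|\le\delta\sqrt{n\tau}$ and $\mathbf E\|S_b\|^2\le C\tau$.

Expand $\Psi$ to second order in $(R_b)_b$. By Eq. (12), the first-order terms for $f_i$ and $g_i$ differ in expectation by at most $Cn^{-1/2}\delta\tau/\nu$. The second-order terms differ by at most $Cn^{-1}\delta\tau^2/\nu^2$. Summed over $i$, these errors are $O(1/n)$.

For the remainder, Rosenthal's inequality conditionally on $w$ gives

$$\mathbf E|\langle S_b,w\rangle|^3\le C\Big[\mathbf E(w^T\Sigma w)^{3/2}+n^{-1/2}\max_{j\neq i}\mathbf E|\langle w_j,w\rangle|^3+(\sqrt n\,\delta\tau)^3\Big].$$

We have $w^T\Sigma w\le\nu\|w\|^2$, $\mathbf Ew^T\Sigma w\le2\nu^2$ and $\mathbf E\langle w_j,w\rangle^2\le4\nu^2$. Truncating the squared norms at $n^\vartheta\tau\le n^{1-\vartheta}\nu$ and using Eq. (14) yields

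$$\mathbf E(w^T\Sigma w)^{3/2}\le Cn^{(1-\vartheta)/2}\nu^3,\qquad\mathbf E|\langle w_j,w\rangle|^3\le Cn^{1-\vartheta}\nu^3.$$

Thus $\mathbf E|R_b|^3\le Cn^{-1-\vartheta/2}$. Summing over $i$ proves the claim.

**Step 4: the Gaussian limit.** The law of $\widetilde Q$ does not depend on $\beta$. It is exchangeable, because relabeling the $g_i$ by an independent uniform permutation makes all $B+1$ permutations i.i.d. uniform.

Given the labels and permutations, each coordinate has mean zero and variance $2(1-\sum_iu_i^4)\in[2-6/n,2]$. So $\widetilde Q$ is tight. If $u',u''$ are the permuted weight vectors of two different coordinates, the difference of these coordinates has conditional variance

$$2\sum_{i\ne j}(u'_iu'_j-u''_iu''_j)^2\ge4-4\langle u',u''\rangle^2-18/n .$$

Since $\mathbf E\langle u',u''\rangle^2=1/(n-1)$, this exceeds $1$ with probability tending to one.

By the Carbery–Wright inequality, every subsequential limit $Q_\infty$ of $\widetilde Q$ has atomless coordinates that are almost surely distinct. By Step 3, along that subsequence $Q$ converges to the same limit under $\mathbb P_{XY}$ and under $\mathbb P_X\mathbb P_Y$.

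**Step 5: the permutation test.** Here $\tau/\nu\le\sqrt D\le n^{1-\varepsilon/2}$, so Steps 3 and 4 apply with $\vartheta=\varepsilon/4$. The error in Eq. (13) is $o_P(\nu)$. The rank of the observed statistic therefore converges in law to the rank of the first coordinate of $Q_\infty$, which is uniform. This holds under both laws, so the advantage tends to zero.

**Step 6: the gamma test.** Now $D$ is arbitrary. Put $\nu_n^2=\nu^2+\mathbf E\|f\|^4/n$, so that $\tau\le\sqrt n\,\nu_n$. We first show that

$$\|\widehat\Sigma_X\|_F=\nu_n(1+o_P(1)).\tag{15}$$

Empirical centering changes the trace and the Frobenius norm by at most $\|\bar f\|^2=O_P(\tau/n)$. Without it, the squared Frobenius norm is

$$n^{-2}\sum_i\|f_i\|^4+n^{-2}\sum_{i\ne j}\langle f_i,f_j\rangle^2 .$$

By Eq. (11) and Chebyshev's inequality, the first term is $(1+o_P(1))\mathbf E\|f\|^4/n$. The second has mean $(1-1/n)\nu^2$. By the variance formula for U-statistics, its variance is at most

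$$C\big[n^{-1}\mathbf E(f^T\Sigma f)^2+n^{-2}\mathbf E\langle f_1,f_2\rangle^4\big]\le C\big[n^{-3/4}\tau\nu^3+n^{-3/2}\tau^2\nu^2+n^{-10}\tau^4\big]=o(\nu_n^4).$$

Here we truncated at $n^{1/4}\tau$ using Eq. (14), which relies only on Eq. (11). This proves Eq. (15).

Let $z(\zeta)$ be the $(1-\alpha)$-quantile of a gamma variable with shape $\zeta$, standardized to mean zero and variance one. It is continuous on $(0,\infty]$, and $z(\infty)$ is the normal quantile, which is positive.

By Eqs. (2) and (15), $\mathcal E_0/\kappa=\bar\tau+O_P(\tau/n)$ and $\sqrt{\mathcal V_0}/\kappa=\sqrt2\,\nu_n(1+o_P(1))$. Also $\bar\tau=\tau(1+o_P(1))$. Pass to a subsequence on which

$$\tau^2/(2\nu_n^2)\to\zeta\in[1/2,\infty],\qquad\nu/\nu_n\to c_*\in[0,1].$$

These limits depend only on the marginal of $X$ and the features. By Eq. (13), the test rejects exactly when

$$(\nu/\nu_n)\,Q^{\mathrm{id}}\ge\sqrt2\,z(\zeta)+o_P(1).\tag{16}$$

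If $c_*>0$, then $\tau/\nu=O(\sqrt n)$, and Steps 3 and 4 apply with $\vartheta=1/8$. Along a further subsequence, $Q^{\mathrm{id}}$ has the same atomless limit under both laws. The advantage tends to zero.

If $c_*=0$, then $\nu_n^2=O(\tau^2/n)$, so $\zeta=\infty$. Center each $f_i$ at its conditional mean. This changes $\nu Q^{\mathrm{id}}$ by at most $Cn\delta\tau$ in $L^1$, and the centered form has second moment at most $8\nu^2$. So the left side of Eq. (16) is $o_P(1)$. The rejection probability tends to zero under both laws. $\square$

## H Proof of Theorem 3

*Proof.* **Part (a).** The first claim is Proposition 1.

For Algorithm 1, Theorem 1 and Eq. (3) show that each candidate has $\mathbf E|\Delta|^2\ge\eta$. Since $|\Delta|\le1$, it satisfies $|\Delta|^2\ge\eta/2$ with probability at least $\eta/2$. So some candidate does, except with probability $\varepsilon/3$.

Each of the three empirical characteristic functions in $\widehat\Delta$ has mean squared error at most $1/n$. Hence $\mathbf E|\widehat\Delta-\Delta|^2\le9/n$. If $n\ge C\eta^{-2}$, then all $R$ errors are at most $\sqrt\eta/8$, except with probability $\varepsilon/3$.

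On these events the selected pair has $|\Delta|\ge\sqrt\eta/3$. The product spectral measure of its cosine kernels puts mass at least $1/2$ on $\{\omega,-\omega\}$. So their criterion is at least $\eta/18$, and $v\le1$. Proposition 1, applied to the second half, bounds the remaining error by $\varepsilon/3$. Finally, $\eta^{-2}\le e^{CL_1}$.

For random features, put $\xi_0=e^{-3L_2}\le\xi$. The population criterion for the sampled frequencies is an average of $(D/2)^2$ terms in $[0,1]$, each with mean $\xi$. Each term is independent of all but fewer than $D$ of them, so the variance is at most $4/D$. With $D$ of order $C\xi_0^{-2}$, this criterion is at least $\xi_0/2$, except with probability $\varepsilon/2$. Proposition 1 completes the proof once $n\ge e^{CL_2}\ge D$.

All three tests have level $\alpha$, because their kernels are independent of the test sample.

**Part (b).** Use the distributions of Appendix F. Each is within total variation $\beta=e^{-\lambda/4}$ of the product of its marginals. So any test on $n$ samples has advantage at most $n\beta$. Choose $\lambda_0\ge12$ such that $n_0e^{-\lambda_0/4}\le\varepsilon$ and $e^{-\lambda_0/8}\le\varepsilon$.

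In Case 1, this handles $n<n_0$. Proposition 3 and Eq. (9) handle the remaining $n$, since the spectral measure of $k$ is $\mathcal N(0,2\gamma I)$.

In Case 2, the total variation bound handles all $n\le e^{\lambda/8}$. This suffices because $L_1,L_2\le C\lambda$. $\square$

## I Limitations

The lower bounds concern the statistic $\mathrm{HSIC}_\omega$ with Fourier features of the input, chosen independently of the test sample. They do not cover whitened statistics, or the nonlinear feature extractors that [17] suggests as an extension.

Some restriction on $D$ is needed for the permutation test, since it approaches the exact test as $D\to\infty$. We do not know whether $n^{2-\varepsilon}$ is the best one. The gamma test fails even for very large $D$, because the diagonal terms in $\mathcal V_0$ keep its threshold too high.

Sharpness is relative to the ratio $\rho$, which is sufficient for power but need not be necessary. Algorithm 1 is given the kernels that attain this ratio. The constants are not optimized, and Proposition 2 applies only for $d_x\ge21^4$. The results describe worst-case growth in the dimension and do not contradict the experiments of [17].
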